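# No Schedule Can Replace Switching Away from Muon: A Sharp Late-Stage Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon often leads early in training and slows down near a solution. T. Shen et al. (2026) proposed finishing with a gradient-type optimizer. However, the overshooting they identify depends on the step size, and a decaying learning rate removes it in several standard models. We prove that the slowdown can survive every schedule.

We construct an analytic, strongly convex loss on $n\times n$ matrices with condition number arbitrarily close to one. From Gaussian initialization, Muon reduces this loss from order $n$ to $O(\log n)$ in $O(\log n)$ steps. No choice of learning rates and momentum coefficients brings it below a fixed constant in $o(\sqrt n)$ steps.

The exponent is sharp. For every condition number $1<\kappa<3+2\sqrt2$, optimally scheduled Muon has worst-case complexity $\Theta(\sqrt n\log(1/\varepsilon))$. For every fixed $\kappa$, step decay improves the standard linear dependence on $n$ by a power of $n$.

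Finally, we give one convex loss on which Muon needs $\Omega(\sqrt n)$ steps, and gradient descent and AdamW need $\Omega(n)$ steps, under all schedules. A single switch from Muon to gradient descent solves it in $O(\log(n/\varepsilon))$ steps.

## 1 Introduction

Muon (Jordan et al., 2024) replaces the momentum of a weight matrix by its orthogonal polar factor. Since it is now used in large-scale pre-training, it matters whether one should keep it for an entire run.

T. Shen et al. (2026) describe its trajectory as "fast-then-slow". In a mixed-spectrum matrix sensing model, they show that Muon approaches the solution at a nonvanishing speed and then overshoots unless its step size shrinks with the residual. They argue that changing the optimizer is different from changing the learning rate, and they report gains from a late switch to AdamW.

Their theory does not establish this difference, because the step size can be made to shrink with the residual. Indeed, Ma et al. (2026) prove that geometric decay gives Muon a linear rate on matrix factorization, independent of dimension and conditioning. The question is therefore whether switching achieves anything that a well-chosen schedule cannot.

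We show that it does, by an exponential factor. The obstruction is that Muon moves every singular direction at the same speed. If the error in the bulk of the spectrum is weakly coupled to one particular direction, removing that error displaces this direction by the same amount per singular value. A large step that corrects the displacement recreates the bulk error. We capture this exchange by an almost monotone quantity, and we control it for arbitrary step sizes, for time-varying momentum, and without an invariant manifold.

This leads to three conclusions. Section 4 proves a fast phase followed by a plateau of length $\Omega(\sqrt n)$ that no schedule removes. Section 5 shows that this length is the worst possible on well-conditioned losses. Section 6 proves that a two-stage method can be exponentially faster than either of its optimizers, however they are tuned.

## 2 Related Work

**Limits of Muon.** Gonon et al. (2026) and Jawanpuria et al. (2026) show that constant-step Muon generically fails to converge on strongly convex quadratics. Parshakova et al. (2026) and Lai et al. (2026) prove nonconvergence on nonsmooth convex functions, including under adaptive step sizes. These are the closest results to our lower bound.

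The idea of trapping a sign method by a conserved quantity goes back at least to Karimireddy et al. (2019). In our setting the loss is smooth and almost perfectly conditioned, so Muon does converge, and the delay is caused by the dimension. The lower bounds of Tao et al. (2026) and Zhang and Lin (2026) concern a different task, namely finding stationary points with stochastic gradients.

**Convergence under decay.** On smooth strongly convex losses, the descent lemma gives $O(\kappa n\log(1/\varepsilon))$ steps, where $\kappa$ is the Frobenius condition number. See W. Shen et al. (2025) and Lau et al. (2025) for analyses of this kind. Yang et al. (2026) obtain rank-dependent linear rates for sharp nonsmooth losses. Geometric decay is much faster when the singular values decouple (Ma et al., 2026; Rhee et al., 2026). Our fast phases use the halving argument of Ma et al.

**Landscape geometry.** In the river–valley picture of Wen et al. (2025), progress along flat directions is hidden by errors in steep ones until a final decay phase. Section 6 gives an example in which gradient descent (GD) removes the steep error quickly and no decay of Muon does. Our coupling resembles the force that oscillations exert through third derivatives in Damian et al. (2023).

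## 3 Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and set $E=e_1e_1^\top$. Smoothness and strong convexity refer to the Frobenius norm.

**Muon optimizer.** As in T. Shen et al. (2026), $\mathtt{msign}(D)$ is an orthogonal matrix $Q$ nearest to $D$. Equivalently, $Q$ maximizes $\langle D,Q\rangle$ over orthogonal matrices, or $Q^\top D$ is symmetric positive semidefinite. A *Muon run* on $F:\mathbb R^{n\times n}\to\mathbb R$ is any sequence with $M_{-1}=0$ and

$$
\begin{aligned}
G_t&=\nabla F(X_t), & M_t&=G_t+\xi_tM_{t-1}, & D_t&=G_t+\zeta_tM_{t-1},\\
Q_t&=\mathtt{msign}(D_t), & X_{t+1}&=X_t-\eta_tQ_t,
\end{aligned}
$$

where $\eta_t\ge0$ and $0\le\zeta_t\le\xi_t\le1$.

Heavy-ball momentum is the case $\zeta_t=\xi_t$, and Nesterov momentum is $\zeta_t=\xi_t^2/(1+\xi_t)$. *Simplified Muon* has $\xi_t=0$. The parameters may depend arbitrarily on $F$ and $X_0$. Our lower bounds therefore cover warmup, cyclic and random schedules, line search, momentum restarts, and rescaling by any norm of the gradient.

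When $D_t$ is singular, any choice of $Q_t$ is allowed. The exceptions are Propositions 4.1 and 4.4 and Corollary 5.2, where we assume that ties are broken so as to preserve the block structure of the initial point.

## 4 Bulk-Coupled Regression Model

### 4.1 Problem Setting

Fix a target $X^\star$, a covariance $K\succ0$ with $Ke_1=e_1$, a coupling strength $\delta\in(0,\frac14]$, and a smoothing parameter $\sigma\ge0$. Write

$$
Y=X-X^\star,\qquad x=Y_{11},\qquad \rho=\|K^{1/2}Y\|_F .
$$

Our loss is

$$
F(X)=\tfrac12\rho^2-\delta x\left(\sqrt{\rho^2+\sigma^2}-\sigma\right). \tag{1}
$$

The first term is the population loss of linear regression with input covariance $K$. The second couples one entry to the total error.

The loss is analytic for $\sigma>0$, and its unique minimizer is $X^\star$. Appendix A.1 shows that

$$
\tfrac14\rho^2\le F\le\tfrac34\rho^2 \tag{2}
$$

and that the curvature of $F$ is within factors $1\pm3\delta$ of that of $\frac12\rho^2$. For $K=I$, its condition number is thus at most $(1+3\delta)/(1-3\delta)$.

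**The barrier.** Define

$$
N=\operatorname{tr}K,\qquad z=\rho/\sqrt N,\qquad \Phi=x+z .
$$

For $K=I$, the variable $z$ is the root-mean-square singular value of the error. A Muon step changes each of $x$ and $z$ by at most $\eta_t$. The gradient pushes $x$ upward unless $z\lesssim x/(\delta\sqrt N)$. This suggests that $\Phi$ loses only a fraction $O(1/(\delta\sqrt N))$ of its value per step.

### 4.2 Dynamics Analysis under Arbitrary Schedules

**A block-diagonal special case.** Call a matrix block diagonal if its first row and column vanish outside the $(1,1)$ entry.

**Proposition 4.1 (Slow contraction).** *Let $\sigma=0$, and let $Y_0$ be block diagonal with $\Phi_0>0$. Every Muon run on (1) with $\xi_t\le1-4/(\delta\sqrt N)$ satisfies*

$$
F(X_T)\ge\frac{\Phi_0^2}{16}\left(1-\frac4{\delta\sqrt N}\right)^{2T}\qquad\text{for all }T.
$$

Taking $K=\operatorname{diag}(1,k,\dots,k)$ and $Y_0=E$ gives a lower bound of $\Omega(\sqrt{\kappa n}\log(1/\varepsilon))$ steps at condition number $\kappa\asymp k$.

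**General case.** Outside this subspace, large steps can move the error into the first row and column, and momentum can store gradients for later use. Neither removes the plateau.

**Theorem 4.2 (A plateau under every schedule).** *For each $\delta\in(0,\frac14]$ there is $c>0$ with the following property. Let $K\preceq I$, let $X_0$ be any point with $\Phi_0>0$, and let $\sigma\le c\Phi_0$. Then every Muon run on (1) satisfies*

$$
F(X_T)\ge c\,\Phi_0^2\qquad\text{for all }T\le c\sqrt N .
$$

The condition $\Phi_0>0$ is open, and it holds with high probability under standard random initialization.

**Corollary 4.3 (Fast, then slow).** *Fix $\delta$, and take $K=I$, $X^\star=0$ and $\sigma\le c/2$. Let $X_0$ have independent $\mathcal N(0,1/n)$ entries. With probability tending to one, $F(X_0)\ge n/5$ and the following statements hold.*

1. *Simplified Muon with $\eta_t=3\cdot2^{-t-1}$ reaches loss $O(\log n)$ in $\lceil\log_4n\rceil$ steps.*
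2. *Every Muon run has loss at least $c/4$ throughout its first $c\sqrt n$ steps.*
3. *GD with step size $\frac12$, started at $X_0$ or at the endpoint of (1), reaches loss $\varepsilon$ in $O(\log(n/\varepsilon))$ steps.*

**Mixed-spectrum matrix sensing.** The same mechanism occurs in the model of T. Shen et al. (2026) when their three equal ranks are replaced by a rank-one signal. Let $m=n-1$. In their notation, take $P_\star=E$, $P_\diamond+P_\circ=I-E$, and $\Sigma=(\delta/n)vv^\top$ with $v=(1,-m^{-1/2},-m^{-1/2})^\top$. Their population loss, multiplied by $n$, becomes

$$
\|\Delta\|_F^2+\delta\langle B,\Delta\rangle^2,\qquad
\Delta=XX^\top-E,\qquad B=\frac{E-(I-E)/\sqrt m}{\sqrt2}. \tag{3}
$$

Since $\|B\|_F=1$, this is within a factor $1+\delta$ of the matrix factorization loss.

**Proposition 4.4 (Matrix sensing).** *Let $m\ge64$ and $X_0=I$. Under every step-size schedule, simplified Muon on (3) satisfies $\|X_TX_T^\top-E\|_F\ge\frac12$ for all $T\le\sqrt\delta\,m^{1/4}/14$.*

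At $\delta=0$, logarithmically many steps suffice from the same point (Ma et al., 2026, Theorem 1). That guarantee therefore does not extend to all sensing operators with any fixed positive restricted isometry constant. The proofs for this section are in Appendix A.

## 5 The Cost of Decay in Generalized Settings

We now show that the barrier has the right order. The following result concerns arbitrary smooth strongly convex losses and uses ordinary step decay.

**Theorem 5.1 (Sublinear dependence on the dimension).** *Let $F$ be $\mu$-strongly convex and $\kappa\mu$-smooth, with minimizer $X^\star$. Define*

$$
\gamma=\begin{cases}\dfrac12,&\kappa<3+2\sqrt2,\\[2mm]1-\dfrac1{10\sqrt\kappa+2},&\text{otherwise.}\end{cases}
$$

*There are constants $c_\kappa,C_\kappa>0$ such that the following holds for every $R_0\ge\|X_0-X^\star\|_F$. Run simplified Muon with initial step size $c_\kappa R_0n^{-\gamma}$, and halve the step size every $\lceil C_\kappa n^\gamma\rceil$ steps. After $k$ such stages,*

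$$
\|X-X^\star\|_{\rm op}\le C_\kappa2^{-k}R_0 .
$$

The loss itself need not decrease at these step sizes. The proof in Appendix B uses Lyapunov functions of degree greater than two, which give more weight to isolated large singular values.

**Corollary 5.2 (Exact complexity).** *Fix $1<\kappa<3+2\sqrt2$ and $\bar\xi\in[0,1)$. Let $n$ be large and $\varepsilon\le1/n$. For each loss of condition number at most $\kappa$ and each initial point, choose the best Muon parameters subject to $\xi_t\le\bar\xi$. The worst-case number of steps needed to reduce the optimality gap to $\varepsilon$ times its initial value is*

$$
\Theta\!\left(\sqrt n\,\log(1/\varepsilon)\right).
$$

On this class, step decay is optimal up to a constant among all these Muon schedules, and it is slower than GD by a factor of order $\sqrt n$.

## 6 Provable Benefit of Muon as an Early-Stage Optimizer

GD alone solves the well-conditioned examples above. To justify two stages, we need a loss on which both are necessary.

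Let $L=\frac14\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{(n-1)\times(n-1)}$. In (1), take

$$
K=1\oplus L,\qquad X^\star=(-n)\oplus L^{-1},\qquad \delta=\tfrac14,\qquad \sigma=1,\qquad X_0=0. \tag{4}
$$

The small eigenvalues of $L$ form a flat river, while $x$ is a steep direction.

Following Carmon et al. (2020), call a method *zero-respecting* if an entry of its iterate is zero whenever that entry was zero in all earlier gradients. This class contains GD, heavy ball, Nesterov's method, conjugate gradients, Adam, AdamW and Lion, with arbitrary hyperparameter schedules.

**Theorem 6.1 (One switch is exponentially faster than either optimizer).** *There is an absolute constant $c>0$ such that, for all large $n$, the instance (4) has the following properties.*

1. *Every Muon run has $F(X_T)\ge cF(X_0)$ for all $T\le c\sqrt n$.*
2. *Every zero-respecting method has $F(X_T)\ge cF(X_0)$ for all $T\le n/8$.*
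3. *For any $\varepsilon\in(0,1)$, simplified Muon with $\eta_t=\pi n^22^{-t-1}$ for $O(\log(n/\varepsilon))$ steps, followed by GD with step size $\frac12$ for $O(\log(n/\varepsilon))$ steps, reaches $F\le\varepsilon$.*

*In statement 3, GD may use any time-varying entrywise step sizes in $[h,\frac12]$, with $h>0$. The second stage then takes $O(h^{-1}\log(n/\varepsilon))$ steps.*

The last statement covers Adam-like refinement with a stabilized diagonal preconditioner and no momentum. The proof in Appendix C also shows that any later switching time works.

## 7 Conclusion

Muon's late-stage slowdown can persist under every learning-rate and momentum schedule, even on an almost perfectly conditioned loss. Switching to gradient descent removes it and can be exponentially faster than using either method alone.

These are worst-case results for exact polar factors and exact gradients, without weight decay in Muon. They do not cover a fixed number of Newton–Schulz iterations, and they do not measure how strong the coupling is in language models. For fixed $\kappa\ge3+2\sqrt2$, we place the optimal exponent of $n$ in $[\frac12,1)$ but do not determine it.

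## Appendix A: Additional Details for Section 4

### A.1 Properties of the Model

Let $W=K^{1/2}Y$ and $r=\sqrt{\rho^2+\sigma^2}$. Then $x=W_{11}$, so $|x|\le\rho$ and $|\Phi|\le2\rho$. Since $0\le r-\sigma\le\rho$, the bounds (2) follow.

The Hessian of $xr$ with respect to $W$ is

$$
\frac{E\otimes W+W\otimes E}{r}+\frac xr\left(\mathrm{Id}-\frac{W\otimes W}{r^2}\right),
$$

which has norm at most $3$. This proves the curvature claim. For $\sigma=0$ the formula holds away from $W=0$ and the gradient is continuous, so the same smoothness and strong convexity bounds hold.

The gradient and its corner entry satisfy

$$
G=aKY-\delta(r-\sigma)E,\qquad g:=G_{11}\le2x_++\sigma-\delta\rho, \tag{A.1}
$$

where $a=1-\delta x/r\in[1-\delta,1+\delta]$, with $a=1$ if $r=0$.

To measure departure from block-diagonal form, define

$$
b(A)=\Big(\sum_{j>1}(A_{1j}^2+A_{j1}^2)\Big)^{1/2},\qquad y=b(KY).
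$$

Then $b(G)\le2y$, and $y\le\rho$ when $K\preceq I$. Finally, put $p_t=(Q_t)_{11}$ and $q_t=\sqrt{1-p_t^2}$.

**Lemma A.1 (One step).** *Every Muon run satisfies $\eta_t\le z_t+z_{t+1}$ and*

$$
\Phi_{t+1}-\Phi_t\ge(\eta_t-z_t)_+(1-p_t)-z_t(1+p_t). \tag{A.2}
$$

*If $K\preceq I$, then also $|y_{t+1}-y_t|\le\sqrt2\,\eta_tq_t$.*

*Proof.* Since $\|K^{1/2}Q_t\|_F=\sqrt N$, the triangle inequality gives $z_{t+1}\ge|z_t-\eta_t|$. Also $x_{t+1}=x_t-\eta_tp_t$. Treating the cases $\eta_t\le z_t$ and $\eta_t>z_t$ separately gives (A.2).

The off-diagonal parts of the first row and first column of $Q_t$ each have norm $q_t$. Since $Ke_1=e_1$ and $K\preceq I$, we get $b(KQ_t)\le\sqrt2q_t$. ∎

**Lemma A.2 (The corner of a polar factor).** *Let $Q=\mathtt{msign}(D)$, $p=Q_{11}$ and $q=\sqrt{1-p^2}$. If $D_{11}<0$ and $\tau=b(D)/|D_{11}|$, then*

$$
q\le\tau(1-p),\qquad 1+p\le\tau^2(1-p).
$$

*Proof.* Let $P=Q^\top D\succeq0$ and $u=Q^\top e_1$. Then

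$$
u^\top Pe_1=D_{11},\qquad e_1^\top Pe_1=\langle Qe_1,De_1\rangle,\qquad u^\top Pu=\langle Q^\top e_1,D^\top e_1\rangle.
$$

Separating the corner entry in the last two expressions and applying Cauchy–Schwarz gives

$$
0\le(u+e_1)^\top P(u+e_1)\le2D_{11}(1+p)+2q\,b(D).
$$

Hence $1+p\le\tau q$. Both claims follow from $q^2=(1+p)(1-p)$. ∎

The next lemma is a discounted form of the be-the-leader argument (Kalai and Vempala, 2005).

**Lemma A.3 (Momentum budget).** *Let $\psi\ge0$ be convex and positively homogeneous, and let $S_t\in\partial\psi(D_t)$. Then*

$$
\langle S_t,G_t\rangle\ge\psi(M_t)-\xi_t\psi(M_{t-1}).
$$

*In particular, $\sum_{t<T}\langle S_t,G_t\rangle\ge0$.*

*Proof.* We have $\langle S_t,D_t\rangle=\psi(D_t)$ and $\langle S_t,\cdot\rangle\le\psi$. Thus $\langle S_t,G_t\rangle\ge\psi(D_t)-\zeta_t\psi(M_{t-1})$. Subadditivity gives $\psi(M_t)\le\psi(D_t)+(\xi_t-\zeta_t)\psi(M_{t-1})$, which proves the first claim. The second follows by summing and using $\xi_t\le1$. ∎

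### A.2 Proof of Proposition 4.1

If $D_t$ is block diagonal with a nonzero corner, all its polar factors are block diagonal. Together with the tie-breaking convention, this gives $p_t=\pm1$ and $p_t(D_t)_{11}\ge0$ for all $t$.

Let $\psi(D)=(D_{11})_+$, $m_t=\psi(M_t)$ and $h_t=(1+p_t)/2$. Then $h_tE\in\partial\psi(D_t)$. Lemma A.3 and (A.1) give

$$
m_t-\xi_tm_{t-1}\le h_tg_t\le2(\Phi_t)_+-\delta h_t\rho_t .
$$

With $\nu=2/(\delta\sqrt N)$, inequality (A.2) gives $\Phi_{t+1}\ge\Phi_t-\nu\delta h_t\rho_t$.

Set $V_t=\Phi_t-\nu m_{t-1}$. If $V_t\ge0$, then $\Phi_t\ge0$, and the two inequalities yield

$$
V_{t+1}\ge(1-2\nu)\Phi_t-\xi_t\nu m_{t-1}\ge(1-2\nu)V_t .
$$

By induction, $2\rho_T\ge\Phi_T\ge V_T\ge(1-2\nu)^T\Phi_0$. Now apply (2). ∎

### A.3 Proof of Theorem 4.2

Throughout, $O(\cdot)$ hides constants depending only on $\delta$. Let $\epsilon>0$ be sufficiently small in terms of $\delta$, and suppose that

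$$
T\le\epsilon\sqrt N,\qquad \sigma\le\epsilon\Phi_0,\qquad \rho_T\le\epsilon\Phi_0 .
$$

We derive a contradiction. By (2), this proves the theorem with $c=\epsilon^2/4$. Define

$$
R=\max_{t\le T}\max\{\Phi_t,y_t\}\ge\Phi_0 .
$$

**Step 1: the barrier is almost monotone.** Let $\ell(D)=\sqrt{D_{11}^2+b(D)^2}$ and $\psi(D)=D_{11}+\ell(D)$.

If $\ell(D_t)>0$, take $S_t=\nabla\psi(D_t)$ and $h_t=1+(D_t)_{11}/\ell(D_t)$. Otherwise take $S_t=2E$ and $h_t=2$. In both cases $h_t\in[0,2]$. Since $x_t\le\Phi_t\le R$, inequality (A.1) gives

$$
\langle S_t,G_t\rangle\le h_tg_t+b(G_t)\le8R-\delta h_t\rho_t .
$$

We also have $1+p_t\le4h_t$. This is immediate if $(D_t)_{11}\ge0$. Otherwise, Lemma A.2 gives $1+p_t\le2\tau^2/(1+\tau^2)=2h_t(2-h_t)$. Lemma A.3 therefore yields

$$
\sum_{t<T}z_t(1+p_t)\le\frac{32TR}{\delta\sqrt N}=O(\epsilon R). \tag{A.3}
$$

Sum (A.2) over $[0,t)$, over $[t,T)$, and over $[0,T)$. Since $\Phi_0>0$ and $\Phi_T\le2\epsilon R$, we obtain

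$$
\max_{t\le T}|\Phi_t|=O(\epsilon R),\qquad \sum_{t<T}(\eta_t-z_t)_+(1-p_t)=O(\epsilon R). \tag{A.4}
$$

For small $\epsilon$, it follows that $R=y_s$ for some $s$. Since $y_T\le\epsilon R$, there is a first time $u\in(s,T]$ with $y_u\le R/2$. It remains to show that this decrease is impossible.

**Step 2: the corner of $D_t$ is strongly negative on $[s,u)$.** Define

$$
k_t=g_t+\tfrac\delta2\rho_t,\qquad m_t=k_t+\xi_tm_{t-1},\qquad m_{-1}=0 .
$$

By (A.1) and (A.4), $k_t\le O(\epsilon R)-\frac\delta2\rho_t$. In particular, $k_t<0$ whenever $y_t>R/2$.

Summing the inequality $k_t\mathbf 1\{m_t>0\}\ge(m_t)_+-(m_{t-1})_+$ shows that $\sum_{t<T:\,m_t>0}k_t\ge0$. Consequently,

$$
\sum_{t<T:\,m_t>0}z_t=O(\epsilon R). \tag{A.5}
$$

We claim that $m_s\le0$. Suppose not. Whenever $m_t>0$ and $y_t>R/2$, we have $\xi_tm_{t-1}=m_t-k_t>0$, so $t\ge1$ and $m_{t-1}>0$. Going backward from $s$, we therefore reach $j<s$ such that $y_j\le R/2$ and $m_t>0$ for all $t\in[j,s]$. Lemma A.1 and (A.5) then give

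$$
R/2\le y_s-y_j\le\sqrt2\sum_{t=j}^{s-1}(z_t+z_{t+1})=O(\epsilon R),
$$

which is false. Thus $m_s\le0$, and by induction $m_t\le0$ on $[s,u)$.

Write $D_t=\sum_{j\le t}w_{tj}G_j$, where $w_{tt}=1$ and $w_{tj}=\zeta_t\xi_{t-1}\cdots\xi_{j+1}$ for $j<t$. These weights are nonnegative and nondecreasing in $j$.

For $t\in[s,u)$, the number $\sum_jw_{tj}k_j=k_t+\zeta_tm_{t-1}$ lies between $k_t$ and $m_t$, so it is nonpositive. Hence $(D_t)_{11}\le-\frac\delta2\sum_jw_{tj}\rho_j<0$, and

$$
\tau_t:=\frac{b(D_t)}{|(D_t)_{11}|}\le\frac4\delta\cdot\frac{\sum_jw_{tj}y_j}{\sum_jw_{tj}\rho_j}\le\frac4\delta . \tag{A.6}
$$

**Step 3: the off-diagonal error cannot decrease.** Lemma A.2, together with (A.3), (A.4) and (A.6), gives

$$
\sum_{t=s}^{u-1}(\eta_t-z_t)_+q_t=O(\epsilon R),\qquad \sum_{t=s}^{u-1}\eta_t(1+p_t)=O(\epsilon R). \tag{A.7}
$$

We have $x_{t+1}-x_t=\eta_t-\eta_t(1+p_t)$ and $z_t=\Phi_t-x_t$. By (A.4) and (A.7), it follows that

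$$
z_t+\sum_{i=j}^{t-1}\eta_i=z_j+O(\epsilon R)\qquad(s\le j\le t\le u). \tag{A.8}
$$

Let $v$ be the first time in $[s,u)$ with $z_v\le R$, and set $v=u$ if there is none. By (A.8), $\sum_{t=v}^{u-1}\eta_t\le2R$. Cauchy–Schwarz, the bound $q_t^2\le2(1+p_t)$, and (A.7) yield

$$
\sum_{t=v}^{u-1}\eta_tq_t=O(\sqrt\epsilon R). \tag{A.9}
$$

Now suppose $v>s$. For $t\in[s,v)$ we have $z_t>R$. Thus (A.8) gives $\sum_{t=s}^{v-1}\eta_t\le2z_s$, and also $\rho_j\ge\rho_t/2$ for $s\le j\le t$.

Split the numerator in (A.6) at $j=s$. The earlier terms total at most $TRw_{ts}$, while the denominator is at least $w_{ts}\rho_s$. Each remaining term satisfies $y_j\le R\le2R\rho_j/\rho_t$. Therefore

$$
q_t\le2\tau_t=O\!\left(\frac{TR}{\rho_s}+\frac R{\rho_t}\right)=O\!\left(\frac{\epsilon R}{z_s}+\frac R{\sqrt N z_t}\right).
$$

It follows that $\sum_{t=s}^{v-1}\min\{\eta_t,z_t\}q_t=O(\epsilon R)$. This bound is trivial if $v=s$.

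Combining it with (A.7), (A.9) and Lemma A.1, we obtain

$$
R/2\le y_s-y_u\le\sqrt2\sum_{t=s}^{u-1}\eta_tq_t=O(\sqrt\epsilon R).
$$

This is the required contradiction. ∎

### A.4 Proof of Corollary 4.3

With probability tending to one, $\|X_0\|_{\rm op}\le3$, $\rho_0^2=(1+o(1))n$ and $x_0=o(1)$. Hence $F(X_0)\ge n/5$ and $\Phi_0\ge\frac12$. Statement 2 follows from Theorem 4.2.

For statement 1, we show by induction that at most $2t$ singular values of $Y_t$ exceed $2\eta_t=3\cdot2^{-t}$. By (A.1), $G_t$ is a positive multiple of $A_t=Y_t-c_tE$ for a scalar $c_t$.

A rank-one perturbation increases the number of singular values above a threshold by at most one. Thus at most $2t+1$ singular values of $A_t$ exceed $2\eta_t$. Subtracting $\eta_tQ_t$ replaces each singular value $s$ by $|s-\eta_t|$, so at most $2t+1$ then exceed $\eta_t$. Adding $c_tE$ back completes the induction.

Since $\|Y_t\|_{\rm op}\le6$, we conclude that $F(X_t)\le\|Y_t\|_F^2\le72t+9n4^{-t}$.

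Statement 3 is the standard GD rate for a $\frac14$-strongly convex, $\frac74$-smooth function. ∎

### A.5 Proof of Proposition 4.4

The iterates have the form $\alpha\oplus\beta I_m$, and each step changes $\alpha$ and $\beta$ by $\pm\eta_t$. The corner entry of the gradient of (3) is $2u\alpha$, where

$$
u=(2+\delta)(\alpha^2-1)-\delta\sqrt m\,\beta^2 .
$$

Let $\Psi=|\alpha|+|\beta|$, so that $\Psi_0=2$.

If $u<0$, then $|\alpha|$ increases by $\eta_t$, and $\Psi$ does not decrease. If $u\ge0$, then $|\beta|\le\sqrt{3/\delta}\,m^{-1/4}\Psi$. In that case the next value of $\Psi$ is at least $(|\alpha|-\eta_t)+(\eta_t-|\beta|)=\Psi-2|\beta|$.

For the stated range of $T$, we therefore have

$$
\Psi_T\ge2\left(1-2T\sqrt{3/\delta}\,m^{-1/4}\right)\ge\tfrac32 .
$$

Thus $|\alpha_T|\ge\frac54$ or $|\beta_T|\ge\frac14$. In either case, $\|\Delta\|_F\ge\min\{\frac9{16},\frac{\sqrt m}{16}\}\ge\frac12$. ∎

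## Appendix B: Additional Details for Section 5

Translate and rescale so that $X^\star=0$, $F(0)=0$ and $\mu=1$. In this appendix, constants depend only on $\kappa$.

### B.1 Two Inequalities for the Polar Factor

**Lemma B.1.** *Let $Q=\mathtt{msign}(D)$ and $|A|=(A^\top A)^{1/2}$. For every matrix $A$,*

$$
\langle A|A|,Q\rangle\ge\|A\|_F^2-2\|A-D\|_F^2, \tag{B.1}
$$

$$
\langle A,Q\rangle\ge\|A\|_*-2\sqrt{\operatorname{rank}A}\,\|A-D\|_F . \tag{B.2}
$$

*Proof.* Multiplying on the left by $Q^\top$, we may assume $Q=I$ and $D\succeq0$.

Write $A=OS$ with $O$ orthogonal and $S=|A|$. Since $(I-O)S(I-O)^\top\succeq0$,

$$
4\langle A,D\rangle\le\langle(I+O)S(I+O)^\top,D\rangle\le2\|A+S\|_F\|D\|_F .
$$

Hence $2\langle A,D\rangle\le\frac14\|A+S\|_F^2+\|D\|_F^2$. This gives

$$
\|A-D\|_F^2\ge\|A\|_F^2-\tfrac14\|A+S\|_F^2=\tfrac12\|A\|_F^2-\tfrac12\operatorname{tr}(AS),
$$

which is (B.1).

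For (B.2), let $k=\operatorname{rank}A$. Some product $H$ of at most $k$ reflections maps the $k$ right singular vectors of $A$ to the corresponding left ones. Then $\langle A,H\rangle=\|A\|_*$. Moreover, $H-I$ has rank at most $k$, so $\|H-I\|_F\le2\sqrt k$. Since $\langle D,I-H\rangle\ge0$,

$$
\langle A,I\rangle\ge\|A\|_*+\langle A-D,I-H\rangle .
$$

Cauchy–Schwarz completes the proof. ∎

### B.2 Lyapunov Functions

**Lemma B.2.** *Let $\lambda=1/\gamma$. There is a $C^1$ function $V$ with*

$$
c\|Y\|_{\rm op}^{\lambda+1}\le V(Y)\le C\|Y\|_F^{\lambda+1}
$$

*such that every $Y$ on the segment between consecutive simplified Muon iterates $Y_t$ and $Y_{t+1}$ satisfies*

$$
\langle\nabla V(Y),Q_t\rangle\ge c\|Y\|_F^\lambda-Cn\eta_t^\lambda . \tag{B.3}
$$

*Proof.* Write $\eta=\eta_t$. On the segment, $\|G_t-\nabla F(Y)\|_F\le e:=\kappa\eta\sqrt n$.

**Case 1: $\kappa<3+2\sqrt2$.** Take $V(Y)=\frac13\operatorname{tr}|Y|^3$. It satisfies the size bounds with $\lambda=2$, and its gradient is $Y|Y|$.

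Let $\theta=(\kappa-1)/(\kappa+1)<1/\sqrt2$. The function $F-\frac{1+\kappa}4\|\cdot\|_F^2$ has a $\frac{\kappa-1}2$-Lipschitz gradient, so

$$
\left\|\tfrac2{1+\kappa}G_t-Y\right\|_F\le\theta\|Y\|_F+2\eta\sqrt n .
$$

By (B.1),

$$
\langle\nabla V(Y),Q_t\rangle\ge\|Y\|_F^2-2\left(\theta\|Y\|_F+2\eta\sqrt n\right)^2.
$$

Since $2\theta^2<1$, Young's inequality gives (B.3).

**Case 2: general $\kappa$.** Let $s=1/(10\sqrt\kappa+1)$, so that $\lambda=1+s$. Define

$$
W(Y,\tau)=\min_{\|U\|_{\rm op}\le1}F(Y-\tau U),\qquad V(Y)=\int_0^\infty W(Y,\tau)\,\tau^{s-1}\,d\tau .
$$

We have $\frac12(\|Y\|_{\rm op}-\tau)_+^2\le W\le F(Y)$, and $W=0$ for $\tau\ge\|Y\|_{\rm op}$. These facts give the size bounds on $V$.

For $\tau>0$, let $U_\tau$ be the unique minimizer. Put $A_\tau=\nabla F(Y-\tau U_\tau)$ and $\omega(\tau)=\|A_\tau\|_*$. Optimality gives $\langle A_\tau,U_\tau\rangle=\omega(\tau)$. Thus $U_\tau$ maps each right singular vector of $A_\tau$ with nonzero singular value to the corresponding left one. In particular, $\operatorname{rank}A_\tau\le\|U_\tau\|_F^2$.

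By the envelope theorem, $\nabla_YW=A_\tau$ and $\partial_\tau W=-\omega(\tau)$. Since $\|A_\tau\|_F^2\le2\kappa W$, dominated convergence shows that $V$ is $C^1$, with $\nabla V=\int_0^\infty A_\tau\tau^{s-1}d\tau$.

Consider the Bregman divergence

$$
\mathcal B(\tau)=F(Y)-F(Y-\tau U_\tau)-\langle A_\tau,\tau U_\tau\rangle=\int_0^\tau\omega(u)\,du-\tau\omega(\tau).
$$

Strong convexity gives $\tau^2\|U_\tau\|_F^2\le2\mathcal B$. Convexity and smoothness give $\|\nabla F(Y)-A_\tau\|_F^2\le2\kappa\mathcal B$. Therefore (B.2) yields

$$
\begin{aligned}
\langle A_\tau,Q_t\rangle
&\ge\omega(\tau)-2\min\left\{\sqrt n,\frac{\sqrt{2\mathcal B}}\tau\right\}\left(\sqrt{2\kappa\mathcal B}+e\right)\\
&\ge\omega(\tau)-\frac{5\sqrt\kappa\,\mathcal B}\tau-2\kappa^2n\eta\min\{1,\eta/\tau\}.
\end{aligned}
$$

For the term containing $e$, we used the bound $\sqrt n$ when $\tau\le\eta$, and $2\sqrt{2\mathcal B}\,e\le\mathcal B+2e^2$ otherwise.

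We now integrate over scales, much as in proofs of Gehring's lemma. Let $J=\int_0^\infty\omega(\tau)\tau^{s-1}d\tau$. By Fubini's theorem,

$$
\int_0^\infty\mathcal B(\tau)\tau^{s-2}d\tau=\frac J{1-s}-J=\frac J{10\sqrt\kappa}.
$$

Hence $\langle\nabla V,Q_t\rangle\ge J/2-Cn\eta^{1+s}$.

Finally, $\omega$ vanishes beyond $\|Y\|_F$ and integrates to $F(Y)$. For $Y\ne0$, this gives $J\ge\|Y\|_F^{s-1}F(Y)\ge\frac12\|Y\|_F^{1+s}$, which proves (B.3). The case $Y=0$ is immediate. ∎

### B.3 Proofs of Theorem 5.1 and Corollary 5.2

Interpolate the iterates linearly, using cumulative step size as time, and let $v=V^{1/(\lambda+1)}$. By Lemma B.2, there are constants $c_1,C_1>0$ such that

$$
\dot v\le-c_1\qquad\text{whenever }v\ge C_1n^\gamma\eta_t .
$$

Suppose that a stage starts with $v\le r$ and uses $\eta=r/(2C_1n^\gamma)$. Then $v$ decreases at rate at least $c_1$ until it reaches $r/2$, and it cannot rise above $r/2$ later in the stage. Thus $v\le r/2$ after $\lceil C_1n^\gamma/c_1\rceil$ or more steps.

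Initially $v\le CR_0$, and always $\|Y\|_{\rm op}\le Cv$. This proves Theorem 5.1.

After $k$ stages, $F\le Cn4^{-k}R_0^2$. Taking $R_0=\|Y_0\|_F$ gives the upper bound in Corollary 5.2, since $\varepsilon\le1/n$.

For the lower bound, apply Proposition 4.1 with $K=I$, $Y_0=E$, and $\delta$ small enough that $(1+3\delta)/(1-3\delta)\le\kappa$. Its momentum condition holds for large $n$. It gives

$$
\frac{F(X_T)}{F(X_0)}\ge\frac1{12}\left(1-\frac4{\delta\sqrt n}\right)^{2T},
$$

so reaching ratio $\varepsilon$ requires $T=\Omega(\sqrt n\log(1/\varepsilon))$. ∎

## Appendix C: Additional Details for Section 6

We prove Theorem 6.1. Index the lower block by $1,\dots,n-1$. We have $0\prec L\preceq I$ and

$$
(L^{-1})_{ij}=4j(n-i)/n\qquad(j\le i).
$$

Hence $\|L^{-1}\|_{\rm op}\le\operatorname{tr}L^{-1}\le n^2$. In particular, $F(X_0)\le\frac34(n^2+\operatorname{tr}L^{-1})\le\frac32n^2$.

**Step 1: Muon alone.** Here $\Phi_0\ge x_0=n$ and $N\ge n/2$. For large $n$, Theorem 4.2 applies with $\sigma=1$ and proves statement 1.

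**Step 2: zero-respecting methods.** We use Nesterov's (2018) chain argument. The matrix $K$ is tridiagonal and $KX^\star$ is diagonal. By (A.1) and induction, the entries of $X_T$ at distance at least $T$ from the diagonal vanish.

Let $n\ge8$ and $T\le n/8$. For each integer $j\in[n/4,n/2]$, put $i=j+\lceil n/8\rceil\le3n/4$. The $j$th column $w$ of the lower block of $Y_T$ satisfies $|w_i|=(L^{-1})_{ij}\ge n/4$. With $w_0=w_n=0$, Cauchy–Schwarz gives

$$
w^\top Lw=\frac14\sum_{l=0}^{n-1}(w_{l+1}-w_l)^2\ge\frac{w_i^2}{4n}\ge\frac n{64}.
$$

There are at least $n/8$ such columns, so $\rho_T^2\ge n^2/512$. Statement 2 follows from (2).

**Step 3: the Muon stage of the hybrid.** Let $R_0=\pi n^2$. We claim that $Y_t=x_t\oplus Z_t$, where $Z_t$ is diagonal in an eigenbasis of $L$. We also claim that each eigenvalue of $Z_t$ is an eigenvalue of $-L^{-1}$ plus a rational multiple of $\pi$.

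Both claims hold at $t=0$. They imply that $Z_t$ is nonsingular, because the eigenvalues of $L^{-1}$ are nonzero algebraic numbers. Every polar factor of $G_t=g_t\oplus a_tLZ_t$ therefore has the form $(\pm1)\oplus\operatorname{sign}(Z_t)$. This proves the claims by induction.

Each eigenvalue of $Z_t$ follows the update $s\mapsto s-\eta_t\operatorname{sign}(s)$, which maps $[-2\eta_t,2\eta_t]$ into $[-\eta_t,\eta_t]$. Thus $\|Z_k\|_{\rm op}\le2^{-k}R_0$. At the switching time $k$, we have

$$
\beta:=\|L^{1/2}Z_k\|_F\le\sqrt n\,2^{-k}R_0,\qquad |x_k|\le2R_0 .
$$

**Step 4: the refinement stage.** Consider an update $X\leftarrow X-H\odot\nabla F(X)$, where all entries of $H$ lie in $[h,\frac12]$. It preserves block-diagonal form.

On the lower block, it is a gradient step for the $1$-smooth function $\frac12\|L^{1/2}Z\|_F^2$, with entrywise step sizes $aH_{ij}\le1$. The descent lemma shows that $\|L^{1/2}Z\|_F\le\beta$ throughout this stage.

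For the corner entry, use $a\in[\frac34,\frac54]$ and $0\le\sqrt{\rho^2+1}-1\le|x|+\beta$ in (A.1). This gives

$$
|x^{\rm new}|\le\left(1-\tfrac12H_{11}\right)|x|+\tfrac14H_{11}\beta .
$$

After $j$ refinement steps, therefore, $|x|\le\beta/2+2R_0e^{-hj/2}$. Since $F\le x^2+\beta^2$, choosing $k=O(\log(n/\varepsilon))$ and $j=O(h^{-1}\log(n/\varepsilon))$ gives $F\le\varepsilon$. ∎
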